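# Closed-Form Estimators for Blind Separation of Two Real Sources: A Short Proof of the Centroid Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zarzoso and Nandi's family of closed-form estimators for blind source separation (BSS) rests on one theorem. When two independent real sources with finite $n$th absolute moments are rotated through an angle $\theta$, a weighted sum of their $n$th-order cumulants, the complex centroid, is multiplied by $\mathrm{e}^{jn\theta}$. This note observes that the centroid is the $n$th cumulant of a single complex variable. The theorem then follows, at every order, by taking a constant out of a cumulant. Independence is needed only to evaluate the source centroid. The same argument yields the auxiliary identities behind the third- and fourth-order estimators.

**Keywords:** blind source separation, closed-form estimators, complex cumulants, higher-order statistics, independent component analysis.

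## 1. Introduction

### 1.1. Problem and Motivation

A receiver that hears several transmitters at once must often undo their mixture without knowing the channel. In the basic instance of this problem, two sensors record a noiseless, invertible, instantaneous real mixture of two independent sources $\boldsymbol{x}=[x_1,x_2]^{\mathrm T}$. Up to the scale and order of the sources, whitening reduces the observations to

$$\boldsymbol{z}=\boldsymbol{\mathcal Q}(\theta)\boldsymbol{x},\qquad 
\boldsymbol{\mathcal Q}(\theta)=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}. \tag{1}$$

It remains to find $\theta$ modulo $\pi/2$.

### 1.2. Closed-Form Solutions and Related Work

Explicit fourth-order formulae for $\theta$ are given by Comon [4], by Harroy and Lacoume [6], and by Zarzoso and Nandi [12]. Theorem 1 of [13] places the last of these in a family with one member at each cumulant order. Its proof [13, Appendix B.1] computes every cumulant of the mixture as a trigonometric polynomial and then sums the results.

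The ideas that replace this computation are classical. For the *moments* of a planar image, the corresponding rotation law goes back to Hu [7]. It becomes immediate with the complex moments of Abu-Mostafa and Psaltis [1], also used by Flusser [5], and our proof is the cumulant counterpart of that argument. The behaviour of complex moments and cumulants under a phase shift is standard in the theory of circularity [2, 9]. Complex moments and angular harmonics have recently been used to estimate a rotation in overcomplete mixtures as well [10].

Closest to this note, Equations (16) and (30) of [13] already write the whitened centroids of orders three and four as complex moments. That representation fails in general at higher orders (Section 2.2).

### 1.3. Aim and Structure

The aim is to prove [13, Theorem 1] in full without computing any individual cumulant of the mixture. The contribution is one observation: at every order, the centroid is a complex *cumulant*. We know of no earlier proof of the theorem along these lines, although the ingredients are standard enough that it may have been noticed.

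Section 2 states the theorem and compares the proofs. Section 3 draws further consequences, none of which is needed for the theorem, and Section 4 concludes. Appendix A derives the textbook properties of cumulants from their definition. Appendix B contains the proofs, the main one being B.1.

### 1.4. Notational Conventions

We write $j=\sqrt{-1}$, with $(\cdot)^*$ for conjugation and $\angle$ for the argument. For real or complex random variables with finite $n$th absolute moments, the joint cumulant is [3, Section 2.3]

$$\mathrm{Cum}[u_1,\ldots,u_n]\triangleq\sum_{P}(-1)^{|P|-1}(|P|-1)!\prod_{B\in P}\mathrm E\Big[\prod_{i\in B}u_i\Big], \tag{2}$$

where $P$ runs over the partitions of $\{1,\ldots,n\}$. It is symmetric and $\mathbb C$-linear in each argument, and it vanishes when its arguments split into two nonempty independent groups.

For a real pair $\boldsymbol v=[v_1,v_2]^{\mathrm T}$, the cumulant of $n-r$ copies of $v_1$ and $r$ copies of $v_2$ is denoted by $\kappa^v_{n-r,r}$. A capital letter denotes the complex form of a pair, $V\triangleq v_1+jv_2$. Model (1) thus reads

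$$Z=\mathrm e^{j\theta}X. \tag{3}$$

## 2. The Centroid as a Single Cumulant

### 2.1. The Rotation Law

THEOREM 1. *Let $n\geq1$. For a real random pair $\boldsymbol v$ with finite $n$th absolute moments, put*

$$\xi_n(\boldsymbol v)\triangleq\sum_{r=0}^n\binom nr j^r\kappa^v_{n-r,r}. \tag{4}$$

*If $\boldsymbol x$ is such a pair and $\boldsymbol z=\boldsymbol{\mathcal Q}(\theta)\boldsymbol x$, then*

$$\xi_n(\boldsymbol z)=\mathrm e^{jn\theta}\xi_n(\boldsymbol x). \tag{5}$$

*If, in addition, $x_1$ and $x_2$ are independent, then $\xi_n(\boldsymbol x)=\kappa^x_{n0}+j^n\kappa^x_{0n}$.*

For independent sources this is [13, Theorem 1]. The moment condition, implicit there, ensures that the cumulants are defined.

The reason for (5) is that the sum (4) is the multilinear expansion of one cumulant:

$$\xi_n(\boldsymbol v)=\mathrm{Cum}[\underbrace{V,\ldots,V}_{n}]. \tag{6}$$

By (3), the rotation multiplies each of the $n$ arguments by $\mathrm e^{j\theta}$.

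### 2.2. Comparison and Discussion

*The Original Proof*

The argument in [13] expands all $n+1$ mixture cumulants through the entries of $\boldsymbol{\mathcal Q}(\theta)$ and discards the cross-terms by independence. It then inserts sines and cosines, redistributes the powers of $j$, collapses two binomial sums, and applies de Moivre's formula.

The present proof uses the same textbook properties of cumulants. It makes a single expansion, (6), in which neither the angle nor independence appears, and no sum involving $\theta$ has to be evaluated.

*The Complex-Moment Route*

For zero-mean whitened signals, $\mathrm E[Z]=\mathrm E[Z^2]=0$. Partitions with a block of size one or two then drop out of (2), and (6) gives $\xi_n(\boldsymbol z)=\mathrm E[Z^n]$ for $n\leq5$. At the next order, however,

$$\xi_6(\boldsymbol z)=\mathrm E[Z^6]-10\,\mathrm E[Z^3]^2 .$$

The moment expressions in [13] are therefore low-order cases of (6), which needs no centring, whitening or restriction on $n$.

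*Finite Samples*

Since (5) does not require independence, it applies to empirical distributions. It holds exactly for the plug-in cumulants of any finite sample satisfying $\boldsymbol z(k)=\boldsymbol{\mathcal Q}(\theta)\boldsymbol x(k)$.

## 3. Further Uses of the Argument

Throughout this section, (1) holds and the sources are independent with finite $n$th absolute moments.

### 3.1. Optimality Criteria

When $\xi_n(\boldsymbol x)\neq0$, Theorem 1 gives the estimator of [13],

$$\hat\theta_n=\frac1n\angle\frac{\xi_n(\boldsymbol z)}{\xi_n(\boldsymbol x)}\equiv\theta\pmod{2\pi/n}. \tag{7}$$

Its variational description [13, Theorem 3] can be read off without differentiation.

COROLLARY 2. *Suppose that $\xi_n(\boldsymbol x)\neq0$, and let $\boldsymbol s=\boldsymbol{\mathcal Q}(-\hat\theta)\boldsymbol z$. The local minimizers of $|\xi_n(\boldsymbol s)-\xi_n(\boldsymbol x)|^2$ are exactly the angles $\hat\theta\equiv\hat\theta_n\pmod{2\pi/n}$. So are the local maximizers of $\mathrm{Re}(\xi_n(\boldsymbol x)^*\xi_n(\boldsymbol s))$.*

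### 3.2. Conjugated Centroids

Identity (6) suggests conjugating some of the arguments, as is customary for complex variables [2].

PROPOSITION 3. *For nonnegative integers $p,q$ with $p+q=n$, let $\xi_{p,q}$ be the cumulant of $p$ copies of $Z$ and $q$ copies of $Z^*$. Under the assumptions of this section,*

$$\xi_{p,q}=\mathrm e^{j(p-q)\theta}\,(\kappa^x_{n0}+j^{p-q}\kappa^x_{0n}). \tag{8}$$

Four identities presented separately in [13] follow from (8). They are listed in Table 1, where the first two columns agree by multilinearity.

*Table 1.* Auxiliary statistics as conjugated centroids.

| Statistic | Complex form | Value | Equation in [13] |
|---|---|---|---|
| $\kappa^z_{40}+2\kappa^z_{22}+\kappa^z_{04}$ | $\xi_{2,2}$ | $\kappa^x_{40}+\kappa^x_{04}$ | (14) |
| $\kappa^z_{31}-\kappa^z_{13}+2j\kappa^z_{22}$ | $(\xi_{4,0}-\xi_{2,2})/(4j)$ | $\frac12\sin2\theta\,\mathrm e^{j2\theta}(\kappa^x_{40}+\kappa^x_{04})$ | (20) |
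| $\kappa^z_{21}+j\kappa^z_{12}$ | $(\xi_{3,0}-\xi_{1,2})/(4j)$ | $\frac12\sin2\theta\,\mathrm e^{j\theta}(\kappa^x_{30}-j\kappa^x_{03})$ | (28) |
| $\kappa^z_{40}-\kappa^z_{04}+2j(\kappa^z_{31}+\kappa^z_{13})$ | $\xi_{3,1}$ | $\mathrm e^{j2\theta}(\kappa^x_{40}-\kappa^x_{04})$ | (40) |

### 3.3. Removing the Indeterminacy

Estimator (7) needs the phase of the source centroid and leaves $n$ candidate angles. Section 7 of [13] asks for a way around this ambiguity at orders above four. Conjugated centroids remove both difficulties, through the phase-cancelling products familiar from moment invariants [5].

COROLLARY 4. *Under the assumptions of this section, for $n\geq3$,*

$$\zeta_n\triangleq\xi_{n,0}\,\xi_{n-2,2}^*+\xi_{n-1,1}\,\xi_{n-3,3}^*
=2\left[(\kappa^x_{n0})^2+(\kappa^x_{0n})^2\right]\mathrm e^{j4\theta}. \tag{9}$$

*Hence $\theta\equiv\frac14\angle\zeta_n\pmod{\pi/2}$ whenever at least one source has a nonzero $n$th cumulant.*

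No priority is claimed for blind estimation at arbitrary order. For $n=4$, (9) is the equal-weight member of the class studied in [11], and joint-diagonalization methods for all orders $n\geq3$ are developed by Moreau [8].

## 4. Summary, Conclusions and Outlook

The $n$th-order centroid of a real pair is the $n$th cumulant of its complex form, so its rotation law is the homogeneity of that cumulant. Conjugating some arguments accounts for the auxiliary identities in Table 1. For independent sources, it also gives a blind formula at each order $n\geq3$ at which the source cumulants exist and are not both zero.

Only real two-source mixtures have been treated. The sampling variance of the estimator based on (9), which will decide whether high orders are useful in practice, has not been analysed here.

## Appendix A. Elementary Properties of Cumulants

The proof in [13] quotes these properties from [3]. They are checked here for completeness, with complex arguments allowed.

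All expectations in (2) are finite by Hölder's inequality. Each $u_i$ occurs exactly once, unconjugated, in each term, which gives $\mathbb C$-linearity in $u_i$. Permuting the indices permutes the partitions, which gives symmetry.

For the independence property, consider the polynomial $M=\mathrm E\big[\prod_i(1+t_iu_i)\big]$ and its formal logarithm $\log M=\sum_{k\geq1}(-1)^{k-1}(M-1)^k/k$. In the coefficient of $t_1\cdots t_n$ in $(M-1)^k$, each partition into $k$ blocks occurs $k!$ times. Hence (2) is the coefficient of $t_1\cdots t_n$ in $\log M$. If the $u_i$ split into two nonempty independent groups, then $M=M_1M_2$, where each factor has constant term one and involves the indeterminates of one group only. Thus $\log M=\log M_1+\log M_2$ has no term in $t_1\cdots t_n$.

## Appendix B. Proofs

### B.1. Proof of Theorem 1

Expand $\mathrm{Cum}[V,\ldots,V]$ by choosing $v_1$ or $jv_2$ in each of its $n$ arguments. Each of the $\binom nr$ choices with $r$ copies of $jv_2$ contributes $j^r\kappa^v_{n-r,r}$, so the total is $\xi_n(\boldsymbol v)$. Since $Z=\mathrm e^{j\theta}X$,

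$$\xi_n(\boldsymbol z)=\mathrm{Cum}[\mathrm e^{j\theta}X,\ldots,\mathrm e^{j\theta}X]=\mathrm e^{jn\theta}\,\mathrm{Cum}[X,\ldots,X]=\mathrm e^{jn\theta}\xi_n(\boldsymbol x).$$

If $x_1$ and $x_2$ are independent, only the terms $r=0$ and $r=n$ of $\xi_n(\boldsymbol x)$ survive. ∎

### B.2. Proof of Corollary 2

Since $\boldsymbol s=\boldsymbol{\mathcal Q}(\theta-\hat\theta)\boldsymbol x$, Theorem 1 gives $\xi_n(\boldsymbol s)=\mathrm e^{j\delta}\xi_n(\boldsymbol x)$, with $\delta=n(\theta-\hat\theta)$. The two criteria are therefore $2|\xi_n(\boldsymbol x)|^2(1-\cos\delta)$ and $|\xi_n(\boldsymbol x)|^2\cos\delta$. The local minima of the first and the local maxima of the second occur exactly when $\delta$ is a multiple of $2\pi$. By (7), these are the stated angles. ∎

### B.3. Proof of Proposition 3

Take $\mathrm e^{j\theta}$ out of each argument $Z$ and $\mathrm e^{-j\theta}$ out of each argument $Z^*$. What remains is the cumulant of $p$ copies of $x_1+jx_2$ and $q$ copies of $x_1-jx_2$. By multilinearity and independence it equals $\kappa^x_{n0}+j^p(-j)^q\kappa^x_{0n}$, and $-j=j^{-1}$. ∎

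### B.4. Proof of Corollary 4

Put $a=\kappa^x_{n0}$ and $b=j^n\kappa^x_{0n}$. By (8),

$$\xi_{n,0}\,\xi_{n-2,2}^*=\mathrm e^{j4\theta}|a+b|^2,\qquad 
\xi_{n-1,1}\,\xi_{n-3,3}^*=\mathrm e^{j4\theta}|a-b|^2 .$$

Their sum is $2(|a|^2+|b|^2)\mathrm e^{j4\theta}$, which is (9). ∎
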